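# On the Phase Lag and the Optimal Convergence Rate of Tracking Differentiator with Multiple Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a tracking differentiator of order $n\ge2$ can converge as its tuning parameter $r$ grows, in the noise model of Wu, Zhou, Guo and Deng. Suppose first that the input carries no noise, so that their mean square error bound is $O(r^{-1})$. Under their assumptions, we prove that every design, linear or not, lags behind the signal. The time-averaged mean square error has exact order $r^{-2}$ on every interval of positive times on which the signal is not constant. The obstruction is the smoothness of their Lyapunov function at a single point, the origin. Dropping twice differentiability there, we construct a globally Lipschitz design, without feedforward, which follows every ramp with zero lag in the absence of noise. For signals with bounded second derivative its mean square error is $O(r^{-4})$, or $O(r^{-3})$ if $n=2$ and white noise acts on the differentiator. These worst-case rates are optimal under the relaxed assumption. With input noise, the mean square distance to the measured signal has exact order $r^{-1}$ under either assumption.

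## I. Introduction

The tracking differentiator (TD) of Han and Wang [2] is a basic component of active disturbance rejection control [3]. It is a chain of integrators in which the input enters the last equation only. Its convergence was established for linear designs in [4], for nonlinear ones in [5], and for finite-time stable ones in [6]. Wu, Zhou, Guo and Deng [1] added colored noise to the input, and colored and white noise to the TD. Under a Lyapunov condition, Assumption (A1) below, they proved that the mean square distance between the first state and the measured input is $O(1/r)$.

The familiar drawback of this structure is phase lag [1, Remark III.4]. The remedies known to us change the structure or the output. One can add feedforward [7], or correct the first state by a multiple of the second. High-gain observers [8] and Levant's exact differentiator [9] inject the error into every equation. The sliding mode differentiator of [10] stores past extrema of the error. The recent optimality theory for deterministic bounded noise [11], [12] concerns general causal operators. These results do not decide whether the lag can be removed by the choice of the nonlinear function alone, or what the best rate in [1] is.

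This paper makes two main contributions.

1. We prove a lower bound for all TDs satisfying (A1). Without input noise, each has a mean delay of order $1/r$, with an explicit lower constant. The rate of [1] improves to $r^{-2}$ and no further.
2. We show that this barrier disappears if the Lyapunov function need not be twice differentiable at the origin. For every $n\ge2$ we construct a lag-free TD with a globally Lipschitz nonlinearity. Under the relaxed assumption it has the optimal worst-case rate on bounded signals with two bounded derivatives.

In the noise-free case, a discontinuous second-order variant of the construction is even exact in finite time when $|\ddot v|/r^2$ is small enough.

Section II describes the model. Section III states the results, which are proved in the Appendices. Section IV applies them to the example of [1], and Section V concludes.

## II. Problem formulation and preliminaries

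We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis of $\mathbb R^n$, $\partial_j=\partial/\partial z_j$ and $a^+=\max\{a,0\}$. For $f:\mathbb R^n\to\mathbb R$, set
$$Nz=(z_2,\dots,z_n,0)^\top,\qquad F(z)=Nz+f(z)\mathbf e_n .$$
The letter $C$ denotes positive constants, independent of $r$ and of time, which may change from line to line.

Let $B_1,B_2,B_3$ be independent standard Brownian motions on a filtered probability space. The colored noises solve
$$dw_i=-\alpha_iw_i\,dt+\alpha_i\sqrt{2\beta_i}\,dB_i,\qquad i=1,2, \tag{1}$$
where $\alpha_i,\beta_i>0$, and $w_i(0)$ is $\mathcal F_0$-measurable and square integrable. Thus $\sup_t\mathbb E|w_i(t)|^2<\infty$. The signal $v$ is measured as $v^*=v+\sigma_1w_1$. For $n\ge2$, the TD of [1] is
$$\begin{cases}dx_i=x_{i+1}\,dt,\qquad 1\le i\le n-1,\\[1mm] dx_n=r^nf\Big(x_1-v^*,\dfrac{x_2}{r},\dots,\dfrac{x_n}{r^{n-1}}\Big)dt+\sigma_2w_2\,dt+\sigma_3\,dB_3 .\end{cases} \tag{2}$$
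The function $f$, the constants $\sigma_i$ and the initial value $x(0)\in\mathbb R^n$ do not depend on $r$. Fix $M>0$ and put
$$\mathcal V_k=\Big\{v\in C^k[0,\infty):\ \sup_{t\ge0}\big(|v(t)|+\dots+|v^{(k)}(t)|\big)\le M\Big\},\qquad k=1,2 .$$
The class used in [1] is $\mathcal V_1$.

**Assumption (A1).** The function $f$ is locally Lipschitz and $f(0)=0$. There are $V\in C^2(\mathbb R^n)$ and positive constants $\lambda_i,c_i$ such that, for all $z$,
$$\begin{gathered}\lambda_1\|z\|^2\le V(z)\le\lambda_2\|z\|^2,\qquad \nabla V(z)\cdot F(z)\le-\lambda_3\|z\|^2,\\ |\partial_jV(z)|\le c_1\|z\|,\qquad |\partial_j^2V(z)|\le c_2,\qquad j=1,n .\end{gathered} \tag{3}$$

This is the assumption of [1], whose auxiliary function $W$ can always be taken to be $\lambda_3\|z\|^2$. We relax it at one point.

**Assumption (A2).** The same as (A1), except that $V\in C^1(\mathbb R^n)\cap C^2(\mathbb R^n\setminus\{0\})$ and the bound on $\partial_j^2V$ is required only for $z\ne0$.

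**Remark II.1.** Lyapunov functions that are twice differentiable only away from the equilibrium are customary in stochastic stability [13]. By Lemma III.1, the mean square estimate of [1] holds under either assumption. The two assumptions nevertheless lead to different optimal rates.

## III. Main results

As in [1], put $\tau=rt$, $\hat B_i(\tau)=\sqrt rB_i(\tau/r)$, and
$$y_1(\tau)=x_1(t)-v^*(t),\qquad y_i(\tau)=r^{1-i}x_i(t)\quad(2\le i\le n),\qquad c(\tau)=\dot v(t)/r .$$
Then (2) becomes
$$y(\tau)=y(0)+\int_0^\tau\big[F(y(s))-c(s)\mathbf e_1\big]ds+\xi(\tau), \tag{4}$$
where
$$\xi(\tau)=-\sigma_1\big[w_1(\tfrac\tau r)-w_1(0)\big]\mathbf e_1+\Big[\frac{\sigma_2}{r^n}\int_0^\tau w_2(\tfrac sr)\,ds+\frac{\sigma_3}{r^{n-1/2}}\hat B_3(\tau)\Big]\mathbf e_n .$$
For each fixed $S>0$, equation (1) and Doob's inequality give, uniformly in $\tau_0\ge0$ and $r\ge1$,
$$\mathbb E\max_{\tau_0\le\tau\le\tau_0+S}\|\xi(\tau)-\xi(\tau_0)\|^2\le C\Big(\frac{\sigma_1^2}{r}+\frac{\sigma_2^2}{r^{2n}}+\frac{\sigma_3^2}{r^{2n-1}}\Big). \tag{5}$$

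We begin with a sharper form of the estimate of [1].

**Lemma III.1.** *Suppose that (A2) holds, $v\in\mathcal V_1$ and $r\ge1$. Then (2) has a unique global solution. For each $T>0$ there is $C$, independent of $v$ and $r$, such that*
$$\sup_{t\ge T}\mathbb E\|y(rt)\|^2\le C\Big(\frac{\sigma_1^2}{r}+\frac1{r^2}\Big). \tag{6}$$

*Proof.* See Appendix A.

For $\sigma_1=0$, no choice of $f$ or $n$ within (A1) improves this rate, however smooth the signal is.

**Theorem III.1.** *Suppose that (A1) holds, $\sigma_1=0$ and $v\in\mathcal V_1$. Let $P=\frac12\nabla^2V(0)$. Then*
$$\ell:=\frac{\lambda_3+2P_{12}}{2P_{11}}>\frac{\lambda_3}{2\lambda_2},$$
*and for all $\sigma_2,\sigma_3$ and $0<t_1<t_2$,*

(i) $\displaystyle\liminf_{r\to\infty}\ r\int_{t_1}^{t_2}\mathbb E[v(t)-x_1(t)]\,\dot v(t)\,dt\ \ge\ \ell\int_{t_1}^{t_2}\dot v(t)^2dt;$

(ii) $\displaystyle\liminf_{r\to\infty}\ r^2\int_{t_1}^{t_2}\mathbb E|x_1(t)-v(t)|^2dt\ \ge\ \ell^2\int_{t_1}^{t_2}\dot v(t)^2dt.$

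*Proof.* See Appendix B.

**Remark III.1.** A small pure delay $d$ gives $v-x_1\approx d\,\dot v$. Thus (i) says that the mean delay is asymptotically at least $\ell/r$. No differentiability of $f$ is assumed, and $\ell$ does not involve a Lipschitz constant of $f$.

We now construct a TD without lag. For $z\in\mathbb R^2$, define
$$\begin{gathered}D(z)=\inf_{j\in\mathbb Z}\Big\{\operatorname{dist}(z_1+z_2,\,2^j\mathbb Z)+\big(|z_1|-2^{j+1}\big)^+\Big\},\\ g(z)=\big(|z_1|-400D(z)\big)^+,\qquad f_2(z)=-\frac{z_1}{576}-\operatorname{sign}(z_1)\,g(z).\end{gathered} \tag{7}$$
For $n\ge3$ and gains $K_n>0$, define recursively
$$f_n(z_1,\dots,z_n)=-K_n\big(z_n-f_{n-1}(z_1,\dots,z_{n-1})\big). \tag{8}$$
Finally, put
$$\rho_n(r)=\frac{\sigma_1^2}{r}+\frac{\sigma_3^2}{r^{2n-1}}+\frac1{r^4}.$$

**Theorem III.2.** *Let $n\ge2$. If $n\ge3$, let $K_3,\dots,K_n$ be chosen successively large enough, independently of $r$, $M$ and the noises. Then $f=f_n$ is globally Lipschitz, satisfies (A2), and has the following properties.*

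(i) *There are $C_0,\mu>0$ such that, for every constant $c\in\mathbb R$, all solutions of $\dot z=F(z)-c\,\mathbf e_1$ satisfy*
$$\|z(\tau)-c\,\mathbf e_2\|\le C_0e^{-\mu\tau}\|z(0)-c\,\mathbf e_2\|,\qquad\tau\ge0. \tag{9}$$
*In particular, if all $\sigma_i=0$, then $x_1(t)-v(t)\to0$ exponentially as $t\to\infty$, for every affine $v$ and every fixed $r>0$.*

(ii) *There are $C,\nu>0$ such that, for all $v\in C^2[0,\infty)$ with $|\ddot v|\le M$, all $r\ge1$ and all $t\ge0$,*
$$\mathbb E|x_1(t)-v^*(t)|^2+\frac{\mathbb E|x_2(t)-\dot v(t)|^2}{r^2}\le C\Big(e^{-\nu rt}\,\mathbb E\|y(0)-c(0)\mathbf e_2\|^2+\rho_n(r)\Big). \tag{10}$$

*Proof.* See Appendix C.

**Remark III.2.** For $n=2$, property (9) forces $f(0,c)=0$ for all $c$, which excludes the usual damping term in $z_2$. It also forces $f$ to be nondifferentiable at every point $(0,c)$, since a Jacobian of $F$ there would have zero trace.

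In (7), damping comes instead from the segments
$$\{z_1+z_2\in2^j\mathbb Z,\ |z_1|\le2^{j+1}\},\qquad j\in\mathbb Z,$$
which are arranged like the marks on a ruler. They act as barriers while the error grows, and are crossed with little effect while it decreases. Since they occur at every scale near every point of the $z_2$-axis, the slope $c$ need not be known. Damping by switching a stiffness is a classical idea of variable structure control [14]. There the switching uses the derivative of the error, which a TD cannot measure.

The next result shows that each term of $\rho_n(r)$ is necessary.

**Theorem III.3.** *Suppose that (A2) holds, and fix $T>0$. There is $\kappa>0$ such that, for all sufficiently large $r$,*

(i) $\displaystyle\inf_{v\in\mathcal V_1}\mathbb E|x_1(T)-v^*(T)|^2\ge\kappa\Big(\frac{\sigma_1^2}{r}+\frac{\sigma_3^2}{r^{2n-1}}\Big);$

(ii) $\displaystyle\sup_{v\in\mathcal V_k}\mathbb E|x_1(T)-v^*(T)|^2\ge\frac{\kappa}{r^{2k}},\qquad k=1,2.$

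*Proof.* See Appendix D.

**Remark III.3.** These results give the following exact orders of $\sup_v\sup_{t\ge T}\mathbb E|x_1(t)-v^*(t)|^2$ as $r\to\infty$. The bound of [1, (45)] for this quantity is $O(r^{-1})$.

| Noise | Design | Signals | Exact order |
|---|---|---|---|
| $\sigma_1\ne0$ | every $f$ with (A1) or (A2) | $\mathcal V_1$ or $\mathcal V_2$ | $r^{-1}$ |
| $\sigma_1=0$ | every $f$ with (A1) | $\mathcal V_1$ or $\mathcal V_2$ | $r^{-2}$ |
| $\sigma_1=0$ | every $f$ with (A2) | $\mathcal V_1$ | $r^{-2}$ |
| $\sigma_1=0$ | $f_n$, optimal under (A2) | $\mathcal V_2$ | $r^{-4}+\sigma_3^2r^{1-2n}$ |

For $\sigma_1=0$, (10) also gives mean square convergence of $x_2(t)$ to the classical derivative $\dot v(t)$ for $t>0$. For $\sigma_1\neq0$, the error relative to $v$ still contains the noise $\sigma_1w_1$, as in [1].

If continuity of $f$ is given up, the same construction removes the noise-free error entirely. Let $f^\sharp(0,z_2)=0$ and
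$$f^\sharp(z)=\frac{f_2\big(\operatorname{sign}(z_1)|z_1|^{1/2},\,z_2\big)}{2|z_1|^{1/2}},\qquad z_1\ne0 .$$
This function satisfies $|f^\sharp|<1$. Being discontinuous, it lies outside (A2).

**Theorem III.4.** *Let $n=2$, $f=f^\sharp$ and $\sigma_1=\sigma_2=\sigma_3=0$. There are absolute constants $\delta_0,C>0$ with the following property. If $v\in C^2[0,\infty)$ and $|\ddot v|\le\delta_0r^2$, then every Filippov solution of (2) satisfies $x_1(t)=v(t)$ and $x_2(t)=\dot v(t)$ for all*
$$t\ge C\Big(\frac{|x_1(0)-v(0)|^{1/2}}{r}+\frac{|x_2(0)-\dot v(0)|}{r^2}\Big).$$

*Proof.* See Appendix E.

**Remark III.4.** Exact differentiation is well known for other structures [9]–[12]. Here it is obtained within (2), with two states and no further memory. By comparison, Han's time-optimal law [3],
$$\dot x_2=-r^2\operatorname{sign}\Big(x_1-v+\frac{x_2|x_2|}{2r^2}\Big),$$
has the steady error $-b|b|/(2r^2)$ on a ramp of slope $b$.

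## IV. An example

We use closed-form calculations in place of simulations. As in [1, Section IV], take $n=2$, $v(t)=\sin(3t+1)$ and $\sigma_2=\sigma_3=2$, but set $\sigma_1=0$. Let $\mathcal E(r)$ be the average of $\mathbb E|x_1-v|^2$ over one period starting at a fixed positive time.

The linear design $f=-2z_1-4z_2$ has transfer function $2r^2/(s^2+4rs+2r^2)$. Its delay is $2/r$, and $r^2\mathcal E(r)\to18$.

The nonlinear design of [1] satisfies (A1) with
$$V=1.375z_1^2+0.5z_1z_2+0.1875z_2^2,\qquad\lambda_3=0.5 .$$
Hence $\ell=4/11$, and Theorem III.1 gives $\liminf r^2\mathcal E(r)\ge72/121$. The same bound holds for every other $f$ satisfying (A1) with this $V$ and $\lambda_3$.

For $f=f_2$, Theorem III.2 gives $\mathcal E(r)=O(r^{-3})$. The numbers in (7) were chosen to keep the proof short, and we claim no advantage at moderate values of $r$.

## V. Concluding remarks

Without input noise, phase lag is unavoidable for a TD satisfying (A1), and it limits the mean square rate to $r^{-2}$. The integrator chain itself does not force this lag. Under (A2) the lag can be removed, and the optimal worst-case rate on $\mathcal V_2$ is $\rho_n(r)$. We have not determined the optimal rate for signals with three or more bounded derivatives when $n\ge3$. Optimizing the constants in the lag-free design is also left open.

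## APPENDIX A: Proof of Lemma III.1

We follow the Lyapunov argument of [1], with different weights in Young's inequality and a cutoff at the origin. The drift of (4) is $F(y)+b$, where
$$b=\Big(-c+\frac{\sigma_1\alpha_1}{r}w_1\Big)\mathbf e_1+\frac{\sigma_2}{r^n}w_2\,\mathbf e_n,\qquad \mathbb E\|b\|^2\le \frac C{r^2}.$$
Independent Brownian motions act on coordinates $1$ and $n$. Their variance rates are $2\sigma_1^2\alpha_1^2\beta_1/r$ and $\sigma_3^2r^{1-2n}\le\sigma_3^2r^{-3}$.

For $\varepsilon>0$, choose a $C^2$ function $\phi$ with $\phi=0$ on $[0,\varepsilon]$, $\phi'=1$ on $[2\varepsilon,\infty)$, and $0\le\phi''\le2/\varepsilon$. Then $U=\phi(V)$ belongs to $C^2(\mathbb R^n)$, and
$$V-2\varepsilon\le U\le\phi'(V)V\le V,\qquad \phi''(V)(\partial_jV)^2\le4c_1^2/\lambda_1\quad(j=1,n).$$
Thus $\partial_1^2U$ and $\partial_n^2U$ are bounded independently of $\varepsilon$.

Put $\lambda=\lambda_3/(2\lambda_2)$. By (3) and Young's inequality, $\nabla V\cdot(F+b)\le-\lambda V+C\|b\|^2$. Hence the Itô drift of $U(y)$ is at most
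$$-\lambda U(y)+C\big(\|b\|^2+\sigma_1^2r^{-1}+r^{-3}\big).$$

A unique local solution exists because $f$ is locally Lipschitz. Apply Itô's formula to $e^{\lambda\tau}U(y)$, stopped on leaving a large ball. Since $U$ is radially unbounded, the resulting bound excludes explosion. Fatou's lemma, followed by $\varepsilon\to0$, gives
$$\mathbb EV(y(\tau))\le e^{-\lambda\tau}\mathbb EV(y(0))+C(\sigma_1^2r^{-1}+r^{-2}).$$
Now $\mathbb E\|y(0)\|^2$ is bounded uniformly in $r\ge1$ and $v\in\mathcal V_1$, and $e^{-\lambda rT}\le Cr^{-2}$. This proves (6). ∎

## APPENDIX B: Proof of Theorem III.1

**Step 1: An algebraic fact.** Let $n\ge1$, and let $P$ be a symmetric positive definite $n\times n$ matrix such that
$$z^\top PNz<0\quad\text{whenever } z\ne0 \text{ and } (Pz)_n=0 . \tag{11}$$
Then all entries of $P$ are positive. This follows from a Routh-type reduction, for which we claim no novelty.

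The case $n=1$ is clear. For $n\ge2$, write $z=(\bar z,z_n)$ and
$$z^\top Pz=\bar z^\top\bar P\bar z+\frac{(Pz)_n^2}{P_{nn}},\qquad \bar P_{ij}=P_{ij}-\frac{P_{in}P_{jn}}{P_{nn}} .$$
The matrix $\bar P$ is positive definite. Let $\bar A$ be the companion matrix of order $n-1$ with last row $-(P_{n1},\dots,P_{n,n-1})/P_{nn}$. On the hyperplane $(Pz)_n=0$ we have $z^\top PNz=\bar z^\top\bar P\bar A\bar z$. By (11), $\bar P\bar A+\bar A^\top\bar P$ is negative definite, so $\bar A$ is Hurwitz. Its characteristic polynomial therefore has positive coefficients, which means that $P_{in}>0$ for all $i$.

If $(\bar P\bar z)_{n-1}=0$, the last row of $\bar A$ does not contribute to $\bar z^\top\bar P\bar A\bar z$. Hence $\bar P$ satisfies (11) in dimension $n-1$. By induction $\bar P_{ij}>0$, and so $P_{ij}>0$.

**Step 2: The Hessian of $V$.** Let $P=\frac12\nabla^2V(0)$. Since $V$ is $C^2$ at the origin, (3) gives $\lambda_1I\le P\le\lambda_2I$ and
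$$\nabla V(z)=2Pz+o(\|z\|). \tag{12}$$
Suppose that $(Pz)_n=0$. Then $\partial_nV(\varepsilon z)=o(\varepsilon)$, while $f(\varepsilon z)=O(\varepsilon)$. Evaluate the decay inequality in (3) at $\varepsilon z$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This yields $2z^\top PNz\le-\lambda_3\|z\|^2$. By Step 1, $P_{12}>0$. Since $P_{11}\le\lambda_2$, we obtain $\ell>\lambda_3/(2\lambda_2)$.

**Step 3: An energy inequality.** Put $Y(t)=r\,y(rt)$, so that $Y_1=r(x_1-v)$ and $Y_2=x_2$. By Lemma III.1, $\mathbb E\|Y(t)\|^2\le C$ on $[t_1,t_2]$. All integrals below are over this interval.

Apply Itô's formula to $V(y)$ between $rt_1$ and $rt_2$, take expectations, and multiply by $r$. The stochastic integral has mean zero by (3) and (6). The boundary terms are $O(r^{-1})$, the $w_2$ term is $O(r^{1-n})$, and the Itô correction is $O(r^{3-2n})$. Since $n\ge2$,
$$\lambda_3\int\mathbb E\|Y\|^2dt\le-\int\dot v\;\mathbb E\big[r\,\partial_1V(Y/r)\big]dt+O(r^{-1}).$$

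By (3) and (12),
$$|r\,\partial_1V(Y/r)-2(PY)_1|\le\vartheta(\|Y\|/r)\,\|Y\|,$$
where $\vartheta$ is bounded and $\vartheta(s)\to0$ as $s\to0$. By the Cauchy–Schwarz and Chebyshev inequalities, the expectation of the right side tends to zero uniformly on $[t_1,t_2]$. With $m_i=\mathbb EY_i$, it follows that
$$\lambda_3\int m_2^2\,dt\le-2\sum_{i=1}^nP_{1i}\int\dot v\,m_i\,dt+o(1). \tag{13}$$

**Step 4: Passage to the limit.** We have $\dot Y_1=r(Y_2-\dot v)$ and $\dot Y_i=rY_{i+1}$ for $2\le i<n$. Hence $m_2-\dot v$ and $m_3,\dots,m_n$ have integrals $O(r^{-1})$ over every subinterval. They are uniformly bounded, so they converge weakly to zero in $L^2(t_1,t_2)$.

Let $J=\int\dot v^2dt$. Then $\int\dot v\,m_2\,dt\to J$, $\int\dot v\,m_i\,dt\to0$ for $i\ge3$, and $\liminf\int m_2^2\,dt\ge J$. Now (13) gives
$$2P_{11}\liminf_{r\to\infty}\int(-m_1)\dot v\,dt\ge(\lambda_3+2P_{12})J .$$
This is (i). Part (ii) follows by the Cauchy–Schwarz inequality. ∎

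## APPENDIX C: Proof of Theorem III.2

**Step 1: Reduction to one half-oscillation for $n=2$.** The function $D$ is nonnegative and even. It is globally Lipschitz, being an infimum of uniformly Lipschitz functions. Also $0\le g(z)\le|z_1|$. Hence $f_2$ is odd and globally Lipschitz, and $f_2(0,c)=0$ for all $c$.

Fix $c$ and a solution $z\not\equiv c\,\mathbf e_2$. Put
$$u=z_1,\qquad q=z_2-c,\qquad p=z_1+z_2=u+q+c,\qquad\omega=\tfrac1{24}.$$
Then $\dot u=q$ and $\dot q=-k(\tau)u$, where $k$ is measurable and $\omega^2\le k\le1+\omega^2$. The zeros of $u$ are simple. By Sturm's comparison theorem, every closed interval of length $\pi/\omega$ contains one. Over a time $\tau$, the norm of $(u,q)$ grows by a factor of at most $e^{2\tau}$.

To prove (9), it therefore suffices to show that $|q|$ is at least halved from each zero of $u$ to the next. By the symmetry $(z,c)\mapsto(-z,-c)$, assume that $u>0$ between these two zeros. There
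$$\dot q=-\omega^2u-g<0,\qquad \dot p=q-\omega^2u-g . \tag{14}$$
Thus $q$ decreases from some $q_0>0$ to some $-q_1<0$. Meanwhile $u$ increases to its maximum $u_*$, attained when $q=0$, and then decreases to $0$.

**Step 2: The increasing part gives $u_*<6q_0$.** We may assume that $u_*>q_0$. Choose $j\in\mathbb Z$ with $2q_0\le2^j<4q_0$. Let $p_*$ be the least element of $2^j\mathbb Z$ with $p_*\ge c+2q_0$. Then
$$p_*-c<2q_0+2^j\le2^{j+1}.$$

Consider the time interval on which $u$ increases from $q_0$ to $u_*$. On it $0\le q\le q_0\le u$, and initially $p\le c+2q_0\le p_*$. Whenever $p=p_*$ on this interval, we have $u\le p_*-c<2^{j+1}$. At such a time $D=0$ and $g=u$, so (14) gives $\dot p<0$.

Hence $p\le p_*$ throughout the interval. At its end,
$$u_*=p-c<2q_0+2^j<6q_0 .$$

**Step 3: The decreasing part gives $q_1\le u_*/12$.** On this part $q\le0$. By (14), $p$ decreases strictly and $-\dot p\ge g$. Its total decrease is $u_*+q_1$.

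Suppose that $2^{m-1}<u\le2^m$ and $g>0$. Then $D<u/400$, so for some $j$,
$$\operatorname{dist}(p,2^j\mathbb Z)<u/400,\qquad u-2^{j+1}<u/400 .$$
The second inequality gives $2^j>u/4>2^{m-3}$, hence $j\ge m-2$. Therefore $p$ belongs to
$$A_m=\{s\in\mathbb R:\ \operatorname{dist}(s,2^{m-2}\mathbb Z)<2^m/400\}.$$
The intersection of $A_m$ with an interval of length $l$ has measure at most
$$\Big(\frac{l}{2^{m-2}}+1\Big)\frac{2^{m+1}}{400}=\frac{8l+2^{m+1}}{400}.$$

While $u\in(2^{m-1},2^m]$, the variable $p$ traverses an interval of some length $l_m$. Since $g\le-\dot p\,\mathbf 1_{A_m}(p)$, the integral of $g$ over these times is at most $(8l_m+2^{m+1})/400$. We have $\sum l_m=u_*+q_1$. Only indices with $2^{m-1}<u_*$ occur, and for these $\sum2^{m+1}<8u_*$. Thus, over the whole decreasing part,
$$\int g\,d\tau\le\frac{8(u_*+q_1)+8u_*}{400}=\frac{u_*}{25}+\frac{q_1}{50}.$$

The function $R=(q^2+\omega^2u^2)^{1/2}$ goes from $u_*/24$ to $q_1$, and $\dot R=-qg/R\le g$. Hence
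$$q_1\le\frac{u_*}{24}+\frac{u_*}{25}+\frac{q_1}{50},$$
which is $q_1\le u_*/12$. Together with Step 2, this gives $q_1<q_0/2$ and proves (9) for $n=2$.

**Step 4: A perturbation estimate.** Let $f$ be any globally Lipschitz function with property (9). Fix $S>0$ such that $C_0e^{-\mu S}\le1/4$. Let $y$ solve (4) for arbitrary continuous $c$ and $\xi$, and put $Z=y-c\,\mathbf e_2$.

Compare $y$ with the solution of $\dot z=F(z)-c(\tau_0)\mathbf e_1$ satisfying $z(\tau_0)=y(\tau_0)$. Gronwall's inequality and (9) give, for $0\le s\le S$,
$$\|Z(\tau_0+s)\|\le C_0e^{-\mu s}\|Z(\tau_0)\|+C\max_{\tau_0\le\tau\le\tau_0+s}\big(\|\xi(\tau)-\xi(\tau_0)\|+|c(\tau)-c(\tau_0)|\big). \tag{15}$$

**Step 5: Higher orders.** We use the standard high-gain method of adding an integrator. Suppose that $f_{n-1}$ is globally Lipschitz, vanishes at every $c\,\mathbf e_2$, and satisfies (9). Let $C_0,\mu,S$ be its constants. By (8), the first two properties pass to $f_n$.

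For a solution $z=(\bar z,z_n)$ of $\dot z=F(z)-c\,\mathbf e_1$ with $f=f_n$, put
$$\zeta=z_n-f_{n-1}(\bar z),\qquad\eta=\|\bar z-c\,\mathbf e_2\|+|\zeta|,\qquad\eta^*=\max_{[0,S]}\eta .$$
In this step, $C$ is independent of $c$ and $K_n$. The quantity $\eta$ is comparable to $\|z-c\,\mathbf e_2\|$, uniformly in $c$.

The vector $\bar z$ solves the system of order $n-1$ with the extra term $\zeta\mathbf e_{n-1}$, so $\|\dot{\bar z}\|\le C\eta$. Hence $\zeta$ is locally absolutely continuous, with $|\dot\zeta+K_n\zeta|\le C\eta$ almost everywhere. On $[0,S]$ this gives
$$|\zeta(\tau)|\le e^{-K_n\tau}\eta(0)+\frac{C\eta^*}{K_n},\qquad\int_0^S|\zeta|\,d\tau\le\frac{C\eta^*}{K_n}.$$
Applying (15) to $\bar z$, we obtain
$$\eta(\tau)\le\big(C_0e^{-\mu\tau}+e^{-K_n\tau}\big)\eta(0)+C\eta^*/K_n,\qquad0\le\tau\le S .$$
For large $K_n$ it follows that $\eta^*\le2(C_0+1)\eta(0)$, and then that $\eta(S)\le\eta(0)/2$. Iteration proves (9) for $f_n$. For affine $v$ and no noise, $c$ is constant and $\xi=0$ in (4). This completes (i).

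**Step 6: Proof of (ii).** A unique global solution exists since $f_n$ is globally Lipschitz. We have $|dc/d\tau|\le M/r^2$ and $r^{-2n}\le r^{-4}$. By (5), the last term in (15) has $L^2(\Omega)$ norm at most $C\rho_n(r)^{1/2}$. Therefore $a_k=(\mathbb E\|Z(kS)\|^2)^{1/2}$ satisfies
$$a_{k+1}\le a_k/4+C\rho_n(r)^{1/2}.$$
Iterate, and use (15) again between consecutive multiples of $S$. Since $Z_1(rt)=x_1(t)-v^*(t)$ and $Z_2(rt)=(x_2(t)-\dot v(t))/r$, we obtain (10).

**Step 7: Verification of (A2).** We smooth the usual converse Lyapunov function [15]. Let $\Phi_\tau$ be the flow of $F$, and put
$$V_0(z)=\int_0^S\|\Phi_\tau(z)\|^2d\tau .$$
Since $F$ is globally Lipschitz and $F(0)=0$, the function $V_0$ is comparable to $\|z\|^2$, and
$$|V_0(z)-V_0(z')|\le C(\|z\|+\|z'\|)\|z-z'\|.$$
At every point where $V_0$ is differentiable, (9) with $c=0$ gives
$$\nabla V_0(z)\cdot F(z)=\|\Phi_S(z)\|^2-\|z\|^2\le-\tfrac34\|z\|^2 .$$

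Let $\chi$ be a smooth probability density supported in the unit ball, and let $0<\delta<1/2$. Put $z_\theta=z+\delta\|z\|\theta$ and $V(z)=\int V_0(z_\theta)\chi(\theta)\,d\theta$. Then $V$ is comparable to $\|z\|^2$. For $z\neq0$,
$$V(z)=(\delta\|z\|)^{-n}\int V_0(z')\,\chi\Big(\frac{z'-z}{\delta\|z\|}\Big)dz' .$$
Differentiating the kernel shows that $V$ is smooth away from $0$, with $\|\nabla V\|\le C_\delta\|z\|$ and $\|\nabla^2V\|\le C_\delta$. In particular, $V\in C^1(\mathbb R^n)$.

For $z\ne0$, Rademacher's theorem and dominated convergence give
$$\nabla V(z)\cdot F(z)=\int\nabla V_0(z_\theta)\cdot\Big(F(z)+\delta\,\frac{z\cdot F(z)}{\|z\|}\,\theta\Big)\chi(\theta)\,d\theta .$$
The vector in parentheses differs from $F(z_\theta)$ by at most $C\delta\|z\|$, with $C$ independent of $\delta$. Thus, for small $\delta$,
$$\nabla V(z)\cdot F(z)\le\big[-\tfrac34(1-\delta)^2+C\delta\big]\|z\|^2\le-\tfrac12\|z\|^2 .$$
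This proves (A2). ∎

## APPENDIX D: Proof of Theorem III.3

Let $L$ be a Lipschitz constant of $f$ on the closed unit ball. Fix $h\in(0,1]$ with $4Le^{L+1}h\le1$. Put $\tau_0=rT-h$, with $r$ so large that $\tau_0\ge rT/2$.

**Step 1: Localization.** If $\|y(\tau_0)\|<1$, then on $[\tau_0,\tau_0+h]$, until $y$ leaves the unit ball, Gronwall's inequality gives
$$\|y(\tau)\|\le e^{L+1}\Big(\|y(\tau_0)\|+\frac Mr+\max_{[\tau_0,\tau_0+h]}\|\xi-\xi(\tau_0)\|\Big).$$
By (5) and (6), the right side tends to zero in $L^2(\Omega)$. Hence $y$ stays in the unit ball on this interval with probability $1-o(1)$, uniformly in $v\in\mathcal V_1$.

**Step 2: Separation of two solutions.** Put $d=h^{n-1}/(n-1)!\le1$. Let $\mathcal O$ be the set of $\psi\in C[0,h]$ with $\psi(0)=0$ and
$$\max|\psi|<2,\qquad\psi(h)>1,\qquad I(\psi):=\int_0^h\frac{(h-s)^{n-2}}{(n-2)!}\psi(s)\,ds>d .$$
This set is open among continuous paths starting at $0$. It contains any path that rises quickly enough to $3/2$ and stays there. Its Wiener measure $p_0$ is therefore positive.

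Let $y,\tilde y$ be solutions of equations of the form (4) that agree at $\tau_0$ and stay in the unit ball on $[\tau_0,\tau_0+h]$. Suppose that the increments of their inputs $\xi-\mathbf e_1\int c$ over $[\tau_0,\tau_0+s]$ differ by $\varepsilon\psi(s)\mathbf e_j$, where $\varepsilon>0$, $\psi\in\mathcal O$ and $j\in\{1,n\}$.

By Gronwall's inequality, $\|y-\tilde y\|\le2\varepsilon e^{L+1}$. Integrating along the chain, we find that $y_1(rT)-\tilde y_1(rT)$ is the sum of two terms. The first is $\varepsilon\psi(h)$ if $j=1$ and $\varepsilon I(\psi)$ if $j=n$, so it exceeds $\varepsilon d$. The second is
$$\int_0^h\frac{(h-s)^{n-1}}{(n-1)!}\big[f(y(\tau_0+s))-f(\tilde y(\tau_0+s))\big]ds,$$
whose absolute value is at most $2\varepsilon Le^{L+1}hd\le\varepsilon d/2$. Consequently $|y_1(rT)-\tilde y_1(rT)|\ge\varepsilon d/2$, and
$$y_1(rT)^2+\tilde y_1(rT)^2\ge\varepsilon^2d^2/8 . \tag{16}$$

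**Step 3: Proof of (i).** If $\sigma_3\ne0$, obtain $\tilde y$ by changing the sign of the increments of $B_3$ after time $\tau_0/r$. By uniqueness, $\tilde y$ agrees with $y$ up to $\tau_0$ and has the same law. The input difference has $j=n$ and $\varepsilon=2|\sigma_3|r^{1/2-n}$, and $\psi$ is a standard Brownian motion.

If $\sigma_1\ne0$, do the same with $B_1$. By (1), the input difference then has $j=1$ and
$$\varepsilon=2|\sigma_1|\alpha_1\sqrt{2\beta_1/r},\qquad\psi(s)=\int_0^se^{-\alpha_1(s-s')/r}dB(s')$$
for a standard Brownian motion $B$. Integration by parts gives $\max|\psi-B|\le(\alpha_1/r)\max|B|$. Since $\mathcal O$ is open, the probability that $\psi\in\mathcal O$ is at least $p_0-o(1)$.

In both cases, Step 1 shows that (16) holds with probability at least $p_0/2$ for large $r$, uniformly in $v\in\mathcal V_1$. Hence $\mathbb E|y_1(rT)|^2\ge p_0\varepsilon^2d^2/32$. The two bounds together give (i).

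**Step 4: Proof of (ii).** Choose $\psi\in C_0^\infty(0,\infty)$ whose restriction to $[0,h]$ lies in $\mathcal O$, and extend it by zero to $\mathbb R$. Put $M_0=M/\sup(|\psi|+|\psi'|+|\psi''|)$. For $r\ge1$, the signals
$$v=0,\qquad\tilde v(t)=M_0r^{-k}\psi(rt-\tau_0)$$
belong to $\mathcal V_k\subset\mathcal V_1$. Drive the two TDs by the same noises. Then Step 2 applies with $j=1$ and $\varepsilon=M_0r^{-k}$, with probability $1-o(1)$. By (16), for large $r$ one of the two mean square errors is at least $M_0^2d^2r^{-2k}/32$. ∎

## APPENDIX E: Proof of Theorem III.4

We use the square-root change of variables familiar from the super-twisting algorithm [16]. Filippov solutions exist for all $t\ge0$ because $f^\sharp$ is bounded and measurable. Put $u=x_1-v$. Then $u\in C^1$ and $\dot u=x_2-\dot v$. Equation (2) holds classically wherever $u\ne0$.

Consider a time interval, starting at $t_0$, on which $(u,\dot u)\ne0$. The zeros of $u$ there are simple, so
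$$\tau(t)=\int_{t_0}^t\frac{r\,ds}{2|u(s)|^{1/2}}$$
is finite, continuous and strictly increasing. Regard
$$y=\big(\operatorname{sign}(u)|u|^{1/2},\ x_2/r\big),\qquad c=\dot v/r$$
as continuous functions of $\tau$. Outside a discrete set,
$$\frac{dy_1}{d\tau}=y_2-c,\qquad\frac{dy_2}{d\tau}=f_2(y),\qquad\Big|\frac{dc}{d\tau}\Big|=\frac{2|y_1||\ddot v|}{r^2}\le2\delta_0|y_1| .$$

Thus (15) applies with $\xi=0$ and $\|Z\|^2=|u|+\dot u^2/r^2$. Its last term is at most $2CS\delta_0\max\|Z\|$. For small $\delta_0$, it follows that $\|Z\|$ grows by a factor of at most $2C_0$ on any $\tau$-interval of length at most $S$, and is at least halved over length $S$. Hence, with absolute constants $C$ and $\mu'>0$,
$$\|Z(\tau)\|\le Ce^{-\mu'\tau}\|Z(0)\|,\qquad t-t_0=\frac2r\int_0^{\tau(t)}|y_1|\,d\tau\le\frac Cr\|Z(0)\| . \tag{17}$$

The second inequality, with $t_0=0$, shows that $(u,\dot u)$ vanishes within the stated time. Suppose that it is nonzero at a later time $t''$, and let $t'<t''$ be its last zero before $t''$. Apply the first inequality in (17) on $[t_0,t'']$ and let $t_0\downarrow t'$. This gives $(u,\dot u)(t'')=0$, a contradiction. ∎
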